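# Value Equivalence Makes Model Errors Compound per Decision, Not per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

The errors of a learned model accumulate as the model is rolled forward, which limits how far ahead a reinforcement learning agent can plan. If each transition probability is wrong by a factor $1\pm\eta$, normalized values can be wrong by $\eta\sqrt H$, where $H$ is the effective horizon. We show that value equivalence, the requirement that a model reproduce the Bellman updates of selected functions, changes this law. For every finite Markov decision process and every reference policy, there is a single set of polylogarithmically many functions with the following property. Any model that has relative error $\eta$ and is value equivalent with respect to this set predicts the return of every stationary policy, under every reward, to within $\tilde O(\eta\sqrt L)$. Here $L$ counts the policy's decisions, meaning its expected departures from the reference behavior, however many steps separate them. The guarantee is uniform, so it covers the policies found by planning in the model. In particular, when actions have bounded total influence on the trajectory, an optimal policy of the model is nearly optimal for every reward, with only polylogarithmic dependence on the horizon. These results follow from a stronger one: all option models derived from the model are simultaneously accurate, entry by entry. We also prove that the dependence on $L$ cannot be improved, even for optimal policies.

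## 1 Introduction

A model lets a reinforcement learning (RL) agent solve tasks it has never practiced. To do so the agent must chain many one-step predictions, and the errors of these predictions add up [14, 15, 18]. Planning makes matters worse, because a planner searches over a very large set of behaviors and favors those that the model overrates.

Grimm et al. [10] proposed that a model be judged by the Bellman updates it produces on a chosen set of functions, a criterion they called *value equivalence*. This raises the question of which functions to choose. Reproducing the update of the optimal value function solves one task, but that function is what the planner is supposed to compute. Reproducing the updates of a basis of all functions solves every task, but forces the model to be exact. Existing guarantees lie between these extremes by assuming that the chosen functions approximately span the value functions of interest [12, 20].

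In this paper we show that a very small set of functions benefits all tasks at once, without spanning their value functions and without any structure in the environment. The benefit is that errors stop accumulating with time and accumulate only with the agent's decisions.

Our main result concerns temporally extended predictions, such as where the agent will be when it first leaves a region. We prove that, once a model is value equivalent with respect to polylogarithmically many suitable functions, these predictions are as accurate as its one-step predictions, up to logarithmic factors. The same functions serve all of the exponentially many regions, and the accuracy is relative, so rare outcomes are covered. From this we derive a simulation lemma for planning in which the number of decisions replaces the horizon. We then show that this lemma is tight up to logarithmic factors, and that a given model can be made to satisfy its hypothesis with polylogarithmically many extra parameters per state-action pair.

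## 2 Background

We consider a Markov decision process (MDP) with $n\ge2$ states $\mathcal S$, finitely many actions $\mathcal A$, transition kernel $p$ and discount $\gamma\in[1/2,1)$. Let $H=1/(1-\gamma)$. We write $P_a$ and $P_\pi$ for the transition matrices of an action $a$ and of a stationary, possibly stochastic, policy $\pi$. A task is a reward $r:\mathcal S\times\mathcal A\to[-1,1]$, and the normalized return from state $s$ is

$$J_\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\,\Big|\,S_0=s\Big].$$

A *model* is another kernel $\tilde p$ on the same spaces, and quantities computed in it carry a tilde. The reward is given to the planner. The model is *value equivalent* with respect to all policies and a set of functions $\mathcal V$ if $\tilde P_av=P_av$ for all $a\in\mathcal A$ and $v\in\mathcal V$ [10].

The model has *relative error* $\eta$ if

$$|\tilde p(s'|s,a)-p(s'|s,a)|\le\eta\,p(s'|s,a)\qquad\text{for all }s,a,s'.\tag{1}$$

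For a softmax model this corresponds to an error of order $\eta$ in the logits. Under (1), the law of total variance gives $|\tilde J_\pi-J_\pi|=O(\eta\sqrt H)$, as in [5]. This rate is attained even with one action: take a simple random walk absorbed at $\pm\lceil\sqrt H\rceil$, reward its normalized position, and let the model bias every step by $\eta\le1/\sqrt H$.

We use the squared Hellinger distance $h^2(\mu,\nu)=\frac12\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. It is jointly convex, is at most $\min\{1,\frac12\mathrm{KL}(\mu\|\nu)\}$, and does not increase when both distributions pass through the same kernel. Throughout, we fix a number $0<\delta\le1/(nH)$ and set $\Lambda=\ln(1/\delta)$. The reader may take $\Lambda=\ln(nH)$. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Value equivalence and compounding error

We will not need value equivalence to hold exactly.

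**Definition 1 (Accurate model).** Let $\mathcal V$ be a finite list of functions $\mathcal S\to[-1,1]$ and let $0<\eta\le1/2$. A model is *$\eta$-accurate for $\mathcal V$* if it satisfies (1) and

$$\sum_{v\in\mathcal V}\big|(\tilde P_a-P_a)v(s)\big|\le\eta\delta\qquad\text{for all }s,a.$$

Every value-equivalent model with relative error $\eta$ qualifies. Next we quantify how far a policy departs from a reference policy $\bar\pi$.

**Definition 2 (Deviation).** The *deviation* of $\pi$ from $\bar\pi$ at state $s$ is

$$d_{\pi,\bar\pi}(s)=\begin{cases}h^2\big(P_\pi(s,\cdot),P_{\bar\pi}(s,\cdot)\big)&\text{if }P_\pi(s,\cdot)\le4P_{\bar\pi}(s,\cdot),\\[2pt] h^2\big(\pi(\cdot|s),\bar\pi(\cdot|s)\big)&\text{otherwise.}\end{cases}$$

The deviation always lies between these two Hellinger distances. It is small if $\pi$ selects actions much as $\bar\pi$ does. It is also small if $\pi$ selects different actions whose effects are similar.

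### 3.1 The long-term predictions of a value-equivalent model

A *stopping rule* is a function $\beta:\mathcal S\to[1/H,1]$. Suppose the agent follows $\pi$ and stops with probability $\beta(s)$ on each visit to $s$, including at time zero. The distribution of the state where it stops is given by the rows of

$$M_{\pi,\beta}=\big(I-\operatorname{diag}(1-\beta)P_\pi\big)^{-1}\operatorname{diag}(\beta).$$

The constant rule $\beta=1/H$ gives the normalized successor representation. Other rules give discounted hitting distributions, probabilities of reaching one set before another, and the models of options [21]. Our main result controls all of them together.

**Theorem 1.** *For every MDP and every policy $\bar\pi$, there is a list $\mathcal V$ of at most $C\Lambda^4$ functions such that the following holds for every $\eta$ and every model that is $\eta$-accurate for $\mathcal V$. For all policies $\pi$, all stopping rules $\beta\ge d_{\pi,\bar\pi}$, and all states $s,z$,*

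$$\left|\ln\frac{\tilde M_{\pi,\beta}(s,z)+\delta}{M_{\pi,\beta}(s,z)+\delta}\right|\le C\eta\Lambda^7 .$$

All proofs are in Appendix A. The order of the quantifiers is what matters in Theorem 1. The list $\mathcal V$ is chosen first, and the model, the policy and the stopping rule may then be chosen adversarially. When $\pi=\bar\pi$ there is no restriction on the stopping rule. For other policies, the condition $\beta\ge d_{\pi,\bar\pi}$ says that the prediction extends for about as long as it takes $\pi$ to accumulate one unit of deviation.

### 3.2 Planning with a value-equivalent model

Any stationary policy can be cut into segments of the kind covered by Theorem 1. To state this generally, fix a finite set $\bar\Pi$ of reference policies.

**Definition 3 (Controllers and decisions).** An *option* is a policy $\pi$ together with a function $b:\mathcal S\to[0,1]$ such that $b\ge d_{\pi,\bar\pi}$ for some $\bar\pi\in\bar\Pi$. It follows $\pi$ for at least one step, and terminates with probability $b(s)$ on each arrival at $s$. A *controller* starts an option at time $t_0=0$, and starts a new one at each time $t_j$ when the previous one terminates. Its choice may be random and may depend on the earlier options and on $S_{t_0},\dots,S_{t_j}$. Its *number of decisions* from a given initial state is $L=\mathbb E\sum_j\gamma^{t_j}$.

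We always have $1\le L\le H$. We write $J$ for the normalized return of a controller, and $\tilde L$ for its number of decisions in the model.

**Theorem 2.** *For every MDP and every finite set $\bar\Pi$ of policies, there is a list $\mathcal V$ of at most $C|\bar\Pi|\Lambda^4$ functions such that every model that is $\eta$-accurate for $\mathcal V$ satisfies*

$$|\tilde J-J|\le C\eta\Lambda^7\sqrt{\min\{L,\tilde L\}}$$

*for all rewards, all controllers and all initial states.*

Theorem 2 is the bound $\eta\sqrt H$ with decisions in place of steps. Since it can be stated in terms of $\tilde L$, the agent can evaluate the bound inside the model for any controller it knows to satisfy Definition 3. Two ways of cutting a policy into options give the following.

**Corollary 1.** *In the setting of Theorem 2, every stationary policy $\pi$ satisfies*

$$|\tilde J_\pi(s)-J_\pi(s)|\le C\eta\Lambda^7\Big(1+\mathbb E_\pi\sum_{t\ge1}\gamma^tc_t\Big)^{1/2},$$

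*with the expectation taken in either the environment or the model, in each of these cases:*

1. *$c_t=d_{\pi,\bar\pi}(S_t)$ or $c_t=\mathrm{KL}(\pi(\cdot|S_t)\,\|\,\bar\pi(\cdot|S_t))$, for some $\bar\pi\in\bar\Pi$;*
2. *$c_t=\mathbb 1\{A_t\ne A_{t-1}\}$, where $\pi$ is deterministic and $\bar\Pi$ consists of the $|\mathcal A|$ policies that repeat one action.*

The first case covers planning in a KL trust region, and the second covers planning with a budget of action changes. In both, the uniformity of the bound turns it into a guarantee for the planner's output.

**Corollary 2.** *In the setting of Theorem 2, the following hold for every reward.*

1. *If all controllers in a class have $\min\{L,\tilde L\}\le L_0$, then one that is best in the model is within $C\eta\Lambda^7\sqrt{L_0}$ of the best in the environment.*
2. *Suppose that, for some $\bar\pi\in\bar\Pi$, all $s$ and $a$ satisfy $P_a(s,\cdot)\le4P_{\bar\pi}(s,\cdot)$ and $h^2(P_a(s,\cdot),P_{\bar\pi}(s,\cdot))\le B/H$. Then every stationary optimal policy of the model is $C\eta\Lambda^7\sqrt{1+B}$-optimal in the environment.*

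The second part places no restriction on the planner. Its hypothesis describes a noisy system that is controlled at high frequency. If the time step is $\Delta t$ and actions change transition probabilities by factors $1\pm O(\sqrt{\Delta t})$, then $H$ is of order $1/\Delta t$ while $B$ stays bounded.

### 3.3 The limits of value equivalence

One might hope that optimal policies are easier to handle than arbitrary ones, so that $L$ could be dropped from the guarantee for planning. This is false.

**Proposition 1.** *For all integers $k\ge1$ and $T\ge4k$, there are an MDP with two actions and at most $(kT)^C$ states, and a number $L_0\le CT\ln(2k)$, such that the following hold whenever $H\ge L_0$.*

1. *Every stationary policy is a controller with $L\le L_0$, whatever the reference policy.*
2. *For every set $\mathcal V$ of at most $k$ functions and all sufficiently small $\eta$, there are a reward and an exactly value-equivalent model with relative error $\eta$ whose optimal policies all lose at least $\eta\sqrt{T/k}/C$ at some state.*

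With polylogarithmically many functions, the worst-case loss from planning is therefore $\eta\sqrt L$ up to logarithmic factors.

**Remark 1.** Condition (1) cannot be replaced by a bound on the KL divergence. For any $k$ there is an MDP with one action such that, for any $k$ functions, some value-equivalent model has one-step divergence at most $1/(4H)$ and misjudges a normalized return by $1/12$. The cause is a rare transition with a large relative error; see Appendix A.2.

## 4 Model learning with a small set of functions

The two parts of Definition 1 can be enforced one after the other. The first concerns ordinary one-step prediction, and the second needs only a small correction.

**Proposition 2.** *Let $\hat p$ have relative error $\eta\le1/8$, and let $\mathcal V$ be any finite list of functions. There are weights $w_0(s,a)$ and $w_v(s,a)$ such that*

$$\tilde p(s'|s,a)=\hat p(s'|s,a)\Big(1+\operatorname{clip}_{[-2\eta,2\eta]}\Big[w_0(s,a)+\sum_{v\in\mathcal V}w_v(s,a)v(s')\Big]\Big)$$

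*is a value-equivalent model with relative error $4\eta$. The weights are the multipliers of a convex quadratic program whose data are $\hat p$, $\mathcal V$, $\eta$ and the updates $P_av(s)$.*

Thus $O(|\bar\Pi|\Lambda^4)$ extra parameters per state-action pair give any such model the guarantees of Section 3.

### 4.1 Choosing the set of functions

The functions in Theorem 1 are built in three stages, which also outline its proof.

The first stage rests on a geometric fact. Take $O(\log n)$ functions whose expected change per step is small. At each state, most of them are nearly affine combinations of the others on the set of successors, and the residuals have a polylogarithmic sum along a whole trajectory. Value equivalence cancels the affine part of the model's error, leaving only the residual. Applying this fact to random combinations of a large family of functions controls the sum of the residuals over the family.

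A bound on this sum is not enough for planning, because a stopping rule can single out a rare state whose residual is hidden in the sum. The second stage repeatedly increases the weight of the states that are predicted badly. It yields a relative bound for each column of the successor representation.

The third stage repeats the construction for $O(\log H)$ discount factors. Any function that arises from any stopping rule can be decomposed over these time scales, and each component is small except shortly before stopping.

## 5 Related work

The simulation lemma is due to Kearns and Singh [15], and Lobel and Parr [18] give its tight form for errors in total variation. Jiang [14] discusses how it relates to compounding error in practice. Bhamidipaty et al. [7] show that imperfect models generally misrank some policies, and derive a safe horizon from the simulation lemma. For relative errors, O'Cinneide [19] bounds the relative change of a stationary distribution by a quantity of order $n\eta$, and Thiede et al. [22] give sharp bounds in terms of hitting probabilities. These results do not use value equivalence, and in the worst case they grow polynomially with $H$ or $n$.

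Value-aware model learning [9] and value equivalence [10] tailor a model to a set of functions. Later work studies multi-step and approximate versions [11, 12]. The closest result to ours is the maximum entropy model correction of Rakhsha et al. [20], who adjust an approximate model so that it matches the next-state expectations of a few functions. Proposition 2 is a clipped variant of their procedure. Their bound is the product of the horizon, the one-step error, and the distance from the value function to the span of the functions. We make a stronger assumption on the one-step error, but need no assumption on the span and remove the polynomial dependence on the horizon.

For controlled diffusions and chains on lattices, it is classical that matching low-order moments of the increments preserves values [16, 23]. Those arguments use given coordinates and regularity of the dynamics. Corollary 2 can be read as a counterpart for MDPs that have neither.

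Our proofs borrow several techniques. Lemma 1 uses power diagrams with prescribed volumes [4], in the spirit of discrete Alexandrov–Bakelman–Pucci estimates [17]. Lemma 2 uses heavy-tailed sketches [1] and a leave-one-out argument like that of column subset selection [8]. Lemma 3 combines reweighting [3] with the moment inequality behind Khas'minskii's lemma [2]. The example in Proposition 1 uses the convexity device of Behrend [6] and Hesse [13].

## 6 Conclusion

We proved that value equivalence with respect to polylogarithmically many functions makes model errors compound with the square root of the number of decisions, simultaneously for all rewards and controllers, and that this rate is optimal. A set of functions can therefore be useful for planning even when it spans almost none of the relevant value functions.

The result has two limitations. Our functions are constructed from the true dynamics of the reference policies, and we do not show how to learn them from samples. The logarithmic exponents are also large, so the improvement over $\eta\sqrt H$ is asymptotic. Finding simpler functions with the same property is a natural next step.

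## A Appendix

Section A.1 proves the upper bounds, and Section A.2 gives the examples behind the lower bounds.

### A.1 Proofs of theoretical results

Inequalities between functions or matrices are entrywise. Products, powers and quotients of functions are pointwise. We write $P=P_{\bar\pi}$, and define the *residual* of a function $f$ by

$$\rho_{\mathcal V}f(s)=\inf_{c\in\mathbb R,\ \alpha\in\mathbb R^{\mathcal V}}\Big\{\sum_tP(s,t)\Big|f(t)-c-\sum_{v\in\mathcal V}\alpha_vv(t)\Big|+\delta\|\alpha\|_\infty\Big\}.$$

For fixed $s$, this is a seminorm in $f$ that vanishes on constants. It is at most $P|f|(s)$, and it does not increase when $\mathcal V$ is enlarged. If $\mu$ is a signed measure of total mass zero, then

$$|\mu|\le\eta'P(s,\cdot)\ \text{ and }\ \sum_{v\in\mathcal V}|\mu v|\le\eta'\delta\quad\Longrightarrow\quad|\mu f|\le\eta'\rho_{\mathcal V}f(s).\tag{2}$$

For a nonnegative matrix $A$, call $f\ge0$ *$A$-excessive* if $f\ge Af$. Let $F$ and $u$ be positive and $A$-excessive, let $0<\alpha<1$, and put $\Psi=F^{1-\alpha}u^\alpha$. By the weighted AM–GM inequality, the function

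$$\ell_s(t)=\Psi(s)\Big[(1-\alpha)\frac{F(t)}{F(s)}+\alpha\frac{u(t)}{u(s)}\Big]$$

is at least $\Psi$, with equality at $s$. It is also $A$-excessive. Hence

$$0\le A(\ell_s-\Psi)(s)\le(\Psi-A\Psi)(s),\tag{3}$$

and in particular $\Psi$ is $A$-excessive.

The proof of Theorem 1 uses five lemmas.

**Lemma 1.** *For every $f:\mathcal S\to\mathbb R^m$ there are a function $\phi:\mathcal S\to\mathbb R$ and sets $I_s\subseteq\{1,\dots,m\}$ with $|I_s|\le\log_2n$ such that $|\phi(t)-\phi(s)|\le\|f(t)-f(s)\|_1$ for all $s,t$, and the following holds. For each $s$ and each $i\notin I_s$, there are $g\in[-1,1]^m$ and $\alpha_j\in[-2,2]$ such that, for all $t$, with $\Delta=f(t)-f(s)$,*

$$\Big|\Delta_i-\sum_{j\ne i}\alpha_j\Delta_j\Big|\le2\big(\phi(t)-\phi(s)-\langle g,\Delta\rangle\big).$$

*Proof.* Let $x_1,\dots,x_{n'}$ be the distinct values of $f$, and let $\theta$ be uniform on $[-1,1]^m$. Consider the convex function

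$$\Phi(w)=\mathbb E\max_j\big(\langle\theta,x_j\rangle-w_j\big)+\frac1{n'}\sum_jw_j .$$

It is unchanged when a constant is added to $w$. On the hyperplane $\sum_jw_j=0$ it is at least $\max_j(-w_j)$, so it has a minimizer $w$. Ties in the maximum have probability zero, so $\Phi$ is differentiable. The condition $\nabla\Phi(w)=0$ says that each index attains the maximum with probability $1/n'$.

If $f(s)=x_j$, put $\phi(s)=w_j$, and let $\Omega_s$ be the closed set of $\theta$ in the cube for which $j$ attains the maximum. Then

$$\phi(t)-\phi(s)\ge\langle\theta,f(t)-f(s)\rangle\qquad\text{for all }\theta\in\Omega_s\text{ and all }t.$$

This implies the Lipschitz bound.

Let $I_s$ be the set of coordinates along which $\Omega_s$ has width at most $1$. Comparing volumes gives $1/n\le2^{-|I_s|}$. For $i\notin I_s$, choose $\theta,\theta'\in\Omega_s$ with $\theta_i-\theta'_i>1$. Then

$$\phi(t)-\phi(s)\ge\max\{\langle\theta,\Delta\rangle,\langle\theta',\Delta\rangle\}=\Big\langle\frac{\theta+\theta'}2,\Delta\Big\rangle+\frac12|\langle\theta-\theta',\Delta\rangle| .$$

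Take $g=(\theta+\theta')/2$ and $\alpha_j=-(\theta_j-\theta_j')/(\theta_i-\theta_i')$. ∎

In the next two lemmas, $\gamma'\in[1/2,1)$ satisfies $1/(1-\gamma')\le3H$. We write $G=(I-\gamma'P)^{-1}$ and $R=(1-\gamma')G$, and "excessive" means $\gamma'P$-excessive.

**Lemma 2.** *Let $N=2n$, and let $x_1,\dots,x_N$ be excessive with $\sum_zx_z\le6$. There is a list $\mathcal V$ of at most $C\Lambda^2$ functions $\mathcal S\to[-1,1]$ such that $G\sum_z\rho_{\mathcal V}x_z\le C\Lambda^2$.*

*Proof.* Let $c_1,\dots,c_N$ be independent, each uniform on $\{\pm N/j:1\le j\le N\}$. Then $\mathbb E|c_z|\le1+\ln N$, and $\Pr(|c_z|\ge t)\ge1/(2t)$ for $1/2\le t\le N$.

We first show that, for any seminorm, with $\omega=\sum_z\|x_z\|$,

$$\Pr\Big(\Big\|\sum_zc_zx_z\Big\|\ge\omega/2\Big)\ge1/6.\tag{4}$$

Assume $\omega>0$. Each index with $\|x_z\|\ge\omega/(2N)$ satisfies $|c_z|\|x_z\|\ge\omega/2$ with probability at least $\|x_z\|/\omega$. These indices carry at least half of $\omega$, so some index satisfies the inequality with probability at least $1-e^{-1/2}>1/3$. Fix the magnitudes, such an index $z$, and the other signs. By the triangle inequality, at least one sign of $c_z$ makes the seminorm of the sum at least $\omega/2$. This proves (4).

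Let $m=\lceil48\log_2n\rceil$. Draw independent copies $f_1,\dots,f_m$ of $\sum_zc_zx_z$, and put $v_i=f_i/(12n)$, which takes values in $[-1,1]$. Let $\rho_i(s)$ be the residual of $f_i$ at $s$ with respect to $(v_j)_{j\ne i}$. Let $Z(s)$ be the $(\lfloor\log_2n\rfloor+1)$-th largest of these $m$ numbers, and put $\bar Z=\mathbb EZ$.

Apply Lemma 1 to $f=(f_1,\dots,f_m)$. Some $i\notin I_s$ has $\rho_i(s)\ge Z(s)$. Averaging the inequality of Lemma 1 over $t\sim P(s,\cdot)$, and using $24n\delta\le24/H$ for the coefficients, gives

$$Z\le2\big(P\phi-\phi+\|Pf-f\|_1\big)+24/H.$$

We bound the image of each term under $G$. First, $G(P\phi-\phi)=(R\phi-\phi)/\gamma'$, which is at most $2(R\|f\|_1+\|f\|_1)$ and so has expectation at most $24m(1+\ln N)$. Second,

$$|x_z-Px_z|\le(I-\gamma'P)x_z+(1-\gamma')Px_z,$$

so $G\sum_z|x_z-Px_z|\le12$, and $\mathbb E\,G\|Pf-f\|_1\le12m(1+\ln N)$. Finally, $G\mathbf 1\le3H$. Therefore $G\bar Z\le C\Lambda^2$.

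Now fix $s$. By exchangeability, $\Pr(\rho_m(s)>Z(s))\le1/48$. By Markov's inequality, $\Pr(Z(s)>48\bar Z(s))\le1/48$. Let $\mathcal V'=(v_1,\dots,v_{m-1})$, and apply (4) conditionally on $\mathcal V'$ to the seminorm $\rho_{\mathcal V'}(\cdot)(s)$. This gives

$$\Pr\Big(\sum_z\rho_{\mathcal V'}x_z(s)>96\bar Z(s)\Big)\le6\Pr\big(\rho_m(s)>48\bar Z(s)\big)\le1/4.$$

Let $\mathcal V$ be the concatenation of $\lceil\log_4(2n)\rceil$ independent copies of $\mathcal V'$. With probability at least $1/2$, we have $\sum_z\rho_{\mathcal V}x_z\le96\bar Z$ at every state. ∎

**Lemma 3.** *Let $u_z=R(\cdot,z)+\delta$ for $z\in\mathcal S$. There is a list $\mathcal V$ of at most $C\Lambda^3$ functions $\mathcal S\to[-1,1]$ such that $G\rho_{\mathcal V}u_z\le C\Lambda^4u_z$ for every $z$.*

*Proof.* Each $u_z$ is excessive, and $\sum_zu_z\le2$. Put $\alpha=1/\ln(3/\delta)$.

Suppose we are given excessive functions $F_z\ge u_z$ with $\sum_zF_z\le3$. The functions $\Psi_z=F_z^{1-\alpha}u_z^\alpha$ are excessive and satisfy $F_z/e\le\Psi_z\le F_z$. Apply Lemma 2 to the $2n$ functions $F_z,\Psi_z$, and let $\rho$ be the residual for the resulting list. In the notation of (3), and dropping the index $z$,

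$$\alpha\frac{\Psi(s)}{u(s)}\,u=\Psi+(\ell_s-\Psi)-(1-\alpha)\frac{\Psi(s)}{F(s)}\,F .$$

Take residuals at $s$, and use (3) with $A=\gamma'P$ and $\gamma'\ge1/2$. We obtain

$$\frac\alpha e\,F_z\,\frac{\rho u_z}{u_z}\le\rho\Psi_z+2(I-\gamma'P)\Psi_z+\rho F_z .$$

Summing over $z$ and applying $G$ gives

$$G\sum_zF_z\frac{\rho u_z}{u_z}\le K,\tag{5}$$

where $K=C\Lambda^3$ does not depend on the functions $F_z$.

We now iterate. Start from $F^{(0)}_z=u_z$. Given $F^{(j)}$, let $\mathcal V_j$ be the list just constructed, and put

$$F^{(j+1)}_z=u_z+\frac1K\,G\Big(F^{(j)}_z\frac{\rho_{\mathcal V_j}u_z}{u_z}\Big).$$

These functions are excessive and at least $u_z$. By (5) their sum is at most $3$, so the iteration can continue. Stop after $q=\lceil\ln(3/\delta)\rceil$ rounds, and let $\mathcal V$ be the concatenation of $\mathcal V_0,\dots,\mathcal V_{q-1}$.

Fix $z$ and drop it from the notation. Put $c=\rho_{\mathcal V}u/(Ku)$ and $w=G(uc)/u$. We claim that $F^{(j)}\ge uw^j/j!$ for $0\le j\le q$, which is clear for $j=0$. The matrix $\hat P(s,t)=\gamma'P(s,t)u(t)/u(s)$ is substochastic, and $G(ug)/u=(I-\hat P)^{-1}g$ for every $g$. In particular $w-\hat Pw=c$. Jensen's inequality and convexity give

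$$w^{j+1}-\hat Pw^{j+1}\le w^{j+1}-(\hat Pw)^{j+1}\le(j+1)w^jc .$$

Hence $G(uw^jc)\ge uw^{j+1}/(j+1)$. Since $F^{(j+1)}\ge G(F^{(j)}c)$, the claim follows by induction.

Finally, $F^{(q)}/u\le3/\delta$, so $w\le q(3/\delta)^{1/q}\le eq$. Therefore $G\rho_{\mathcal V}u=Kuw\le eqKu$. ∎

For a stopping rule $\beta$ and a stochastic matrix $Q$, define

$$\Gamma=\operatorname{diag}(1-\beta),\qquad G^Q_\beta=(I-\Gamma Q)^{-1},\qquad\|c\|^Q_\beta=\big\|G^Q_\beta|c|\big\|_\infty .$$

The last quantity is the largest expected sum of $|c|$ up to and including the stopping time. Note that $G_\beta^Q\beta=1$ and $G_\beta^Q\mathbf 1\le H$.

**Lemma 4.** *There is a list $\mathcal V$ of at most $C\Lambda^4$ functions $\mathcal S\to[-1,1]$ such that, for every stopping rule $\beta$ and every $f:\mathcal S\to[0,1]$,*

$$\|\rho_{\mathcal V}f\|^P_\beta\le C\Lambda^5\big(1+\|f-Pf\|^P_\beta\big).$$

*Proof.* Let $q=\lceil\log_2H\rceil$. For each $\lambda\in\{2^{-1},\dots,2^{-q}\}$, apply Lemma 3 with $\gamma'=1/(1+\lambda)$, and let $\mathcal V$ be the concatenation of the lists. Write $K=C\Lambda^4$ for the factor in that lemma. We abbreviate $\rho=\rho_{\mathcal V}$ and omit the superscript $P$.

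*Reduction.* Let $\beta'=\max\{\beta,|f-Pf|\}$. The identity

$$G_\beta=G_{\beta'}+G_\beta\operatorname{diag}(\beta'-\beta)PG_{\beta'}$$

shows that $\|c\|_\beta\le(1+\|f-Pf\|_\beta)\|c\|_{\beta'}$ for all $c$. It therefore suffices to prove $\|\rho f\|_\beta\le C\Lambda^5$ when $|f-Pf|\le\beta$.

*Distance to stopping.* Run the chain $P$ forever, mark each time $t$ independently with probability $\beta(S_t)$, and let $\tau$ be the first marked time. For an independent random time $T$ of finite mean, put $k_T(s)=\Pr_s(\tau<T)$. The Markov property gives

$$G_\beta k_T(s)=\mathbb E_s\sum_{t=0}^\tau\mathbb 1\{\tau-t<T\}\le\mathbb ET,\qquad\mathbb E_s\,k_{T'}(S_T)\le k_{T+T'}(s),\tag{6}$$

where $T'$ is another independent time. Also, $S_T=S_{T\wedge(\tau+1)}$ unless $\tau<T$. Summing expected increments up to time $T\wedge(\tau+1)$ gives

$$|\mathbb E_sf(S_T)-f(s)|\le\mathbb E_s\sum_{t<T,\ t\le\tau}\beta(S_t)+k_T(s)=2k_T(s).\tag{7}$$

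*Decomposition.* Let $R_\lambda=\lambda((1+\lambda)I-P)^{-1}$. This is the matrix $R$ for $\gamma'=1/(1+\lambda)$, and it is the law of the chain at a geometric time $T_\lambda\ge0$ with mean $1/\lambda$. Since $R_{2\lambda}-R_\lambda=R_\lambda(I-R_{2\lambda})$, we have

$$f=(I-R_1)f+\sum_{\lambda=2^{-1},\dots,2^{-q}}R_\lambda(I-R_{2\lambda})f+R_{2^{-q}}f.\tag{8}$$

By (6) and (7), the residual of the first term is at most $2Pk_{T_1}\le2k_{1+T_1}$, so its norm is at most $4$.

Every other term has the form $R_\lambda g$ with $|g|\le1$. Put $\psi=((1+\lambda)I-P)^{-1}\rho(R_\lambda g)$. Because $\rho(R_\lambda g)\le\sum_z|g(z)|\rho u_z$, Lemma 3 gives

$$0\le\psi\le K\big(R_\lambda|g|+1/H\big)\le2K.$$

Moreover, $\rho(R_\lambda g)=\lambda\psi+(I-P)\psi\le\lambda\psi+(I-\Gamma P)\psi$. Therefore

$$G_\beta\rho(R_\lambda g)\le\psi+\lambda G_\beta\psi\le K\big(3+\lambda G_\beta R_\lambda|g|\big).$$

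For $g=(I-R_{2\lambda})f$, inequalities (6) and (7) give $\lambda G_\beta R_\lambda|g|\le2\lambda\,\mathbb E[T_\lambda+T_{2\lambda}]=3$. For the last term of (8), $\lambda G_\beta R_\lambda|g|\le\lambda H\le1$. Adding the terms gives $\|\rho f\|_\beta\le4+6K(q+1)\le C\Lambda^5$. ∎

From now on, $\mathcal V$ is the list from Lemma 4 and the model is $\eta$-accurate for it. We fix a policy $\pi$ and a stopping rule $\beta\ge d_{\pi,\bar\pi}$, and omit the subscript $\beta$. Let $Q=P_\pi$, $\tilde Q=\tilde P_\pi$ and $W=\tilde Q-Q$. By (1), $|W|\le\eta Q$.

**Lemma 5.** *Every $\Gamma Q$-excessive $f:\mathcal S\to[0,1]$ satisfies $\|Wf\|^Q\le C\eta\Lambda^5$.*

*Proof.* Write $\operatorname{Var}_Qf=Qf^2-(Qf)^2$. For $f$ as in the statement,

$$|f-Qf|\le(I-\Gamma Q)f+\beta,\qquad\operatorname{Var}_Qf\le\beta-(I-\Gamma Q)f^2+2|f-Qf| .$$

Applying $G^Q$ gives

$$\|f-Qf\|^Q\le2,\qquad\|\operatorname{Var}_Qf\|^Q\le5.\tag{9}$$

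The same holds with $P$ in place of $Q$ for $\Gamma P$-excessive functions with values in $[0,1]$.

By Definition 2, $h^2(Q(s,\cdot),P(s,\cdot))\le\beta(s)$. Use the identity $y-x=2\sqrt x(\sqrt y-\sqrt x)+(\sqrt y-\sqrt x)^2$ on the entries of the two rows, and apply the Cauchy–Schwarz inequality. For every $g:\mathcal S\to[0,1]$ and $\theta>0$, this gives

$$|(Q-P)g|\le2\sqrt{2\beta\operatorname{Var}_Pg}+2\beta\le\theta\operatorname{Var}_Pg+(2+2/\theta)\beta.\tag{10}$$

The same holds with $P$ and $Q$ exchanged.

We next compare the two norms. Let $\Theta<\infty$ be the least constant with $\|\cdot\|^Q\le\Theta\|\cdot\|^P$. Take $c\ge0$ with $\|c\|^P=1$. Then $\psi=G^Pc$ is $\Gamma P$-excessive with values in $[0,1]$, and

$$G^Qc=\psi+G^Q\Gamma(Q-P)\psi .$$

By (9), and by (10) with $\theta=1/10$, we get $\Theta\le1+\Theta/2+22$. Thus $\Theta\le46$. By symmetry, $\|\cdot\|^P\le46\|\cdot\|^Q$ as well.

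For the given $f$, inequalities (9) and (10) with $\theta=1$ yield $\|f-Pf\|^Q\le11$. Lemma 4 and the comparison of norms then give $\|\rho_{\mathcal V}f\|^Q\le C\Lambda^5$. To finish, it suffices to show that

$$|Wf|\le4\eta\,\rho_{\mathcal V}f+8\eta\beta .$$

If $Q(s,\cdot)\le4P(s,\cdot)$, this follows at $s$ from (2). Otherwise, split $\pi(\cdot|s)$ into $\min\{\pi,4\bar\pi\}$ and $(\pi-4\bar\pi)_+$. By (2), the first part contributes at most $4\eta\rho_{\mathcal V}f(s)$. Wherever $\pi>4\bar\pi$ we have $\pi\le4(\sqrt\pi-\sqrt{\bar\pi})^2$, so the second part has mass at most $8h^2(\pi(\cdot|s),\bar\pi(\cdot|s))\le8\beta(s)$. Each action satisfies $|(\tilde P_a-P_a)f|\le\eta$, which proves the bound. ∎

**Proof of Theorem 1.** Let $\xi=C\eta\Lambda^5\ge\eta$ be the bound in Lemma 5. Put

$$\alpha=1/\ln(2/\delta),\qquad\kappa=4e\xi/\alpha,\qquad\epsilon=4\kappa .$$

We show that the logarithm in the theorem has absolute value at most $\epsilon\ln(4/\delta)\le C\eta\Lambda^7$. This is trivial if $\epsilon>1$, so assume $\epsilon\le1$. Then $\xi\le1/2$.

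First we show that

$$\|\cdot\|^{\tilde Q}\le2\|\cdot\|^Q.\tag{11}$$

Let $\Theta$ be the least valid constant in place of $2$. For $c\ge0$ with $\|c\|^Q=1$, put $\psi=G^Qc$. Then $G^{\tilde Q}c=\psi+G^{\tilde Q}\Gamma W\psi$. Lemma 5 gives $\Theta\le1+\Theta\xi$, and (11) follows.

Fix $z$, and let $y=\mathbb 1_z+\delta$ and $u=M_{\pi,\beta}\,y=M_{\pi,\beta}(\cdot,z)+\delta$. Then $u=\beta y+\Gamma Qu$ and $\delta\le u\le2$. Apply (3) with $A=\Gamma Q$ to the constant $1$ and the function $u/2$. It shows that $f=(u/2)^\alpha$ is $\Gamma Q$-excessive. Its values lie in $[1/e,1]$. We also have

$$W\ell_s(s)=\alpha f(s)\frac{Wu(s)}{u(s)},\qquad|W(\ell_s-f)|\le\eta Q(\ell_s-f).$$

Using (3) again, we obtain

$$c:=(1-\beta)\frac{|Wu|}u\le\frac e\alpha\big(|Wf|+\eta(I-\Gamma Q)f\big).$$

Lemma 5 and (11) now give $\|c\|^{\tilde Q}\le\kappa$. Thus $w=1+G^{\tilde Q}c/\kappa$ takes values in $[1,2]$ and satisfies $w=\beta+\Gamma\tilde Qw+c/\kappa$.

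Fix $s$. Let the random pair $(X,Y)$ equal $(y(s),1)$ with probability $\beta(s)$, and $(u(t),w(t))$ with probability $(1-\beta(s))\tilde Q(s,t)$. Then

$$\Big|\frac{\mathbb EX}{u(s)}-1\Big|\le c(s),\qquad\frac{\mathbb EY}{w(s)}\le1-\frac{c(s)}{2\kappa}.$$

The map $(X,Y)\mapsto X^{1-\epsilon}Y^\epsilon$ is concave, and $(X,Y)\mapsto X^{1+\epsilon}Y^{-\epsilon}$ is convex. Compare each with its tangent plane at $(u(s),w(s))$. With all functions evaluated at $s$, and using $\epsilon/(2\kappa)=2$, we get

$$\mathbb E[X^{1-\epsilon}Y^\epsilon]\le u^{1-\epsilon}w^\epsilon\big(1+(1-\epsilon)c-2c\big)\le u^{1-\epsilon}w^\epsilon,$$

$$\mathbb E[X^{1+\epsilon}Y^{-\epsilon}]\ge u^{1+\epsilon}w^{-\epsilon}\big(1-(1+\epsilon)c+2c\big)\ge u^{1+\epsilon}w^{-\epsilon}.$$

These inequalities say that

$$\beta y^{1-\epsilon}\le(I-\Gamma\tilde Q)(u^{1-\epsilon}w^\epsilon),\qquad\beta y^{1+\epsilon}\ge(I-\Gamma\tilde Q)(u^{1+\epsilon}w^{-\epsilon}).$$

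Apply $G^{\tilde Q}$ to both, and use $y\le2$, $w\le2$ and $u\ge\delta$. The result is

$$(\delta/4)^\epsilon\,u\le\tilde M_{\pi,\beta}\,y\le(4/\delta)^\epsilon\,u .$$

Since $\tilde M_{\pi,\beta}\,y=\tilde M_{\pi,\beta}(\cdot,z)+\delta$, the theorem follows. ∎

**Proof of Theorem 2.** Concatenate the lists given by Theorem 1 for the policies in $\bar\Pi$. Interpret the discount as ending the episode with probability $1-\gamma$ after each action, and pay only the reward of the last action. The expected payoff is then $J$. The number $N$ of options started satisfies $\mathbb EN=L$.

Consider an option $(\pi,b)$ started at $s$, and put $\beta=1-\gamma(1-b)\ge\max\{b,1/H\}$. Its *outcome* consists of its last state and a label saying whether the option terminated or the episode ended. With probability $1-\gamma$ the episode ends at $s$ immediately. Otherwise the last state $z$ has distribution $(P_\pi M_{\pi,\beta})(s,\cdot)$, and the label is "terminated" with conditional probability $b(z)/\beta(z)$. If the episode ends at $z$, the expected payoff is $\sum_a\pi(a|z)r(z,a)$ in both the environment and the model.

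By Theorem 1 and (1), the entries of $P_\pi M_{\pi,\beta}+\delta$ and $\tilde P_\pi\tilde M_{\pi,\beta}+\delta$ agree within a factor $e^{\epsilon/2}$, for some $\epsilon=C\eta\Lambda^7$. If $\epsilon\sqrt L>1/2$, then $|\tilde J-J|\le2\le4\epsilon\sqrt L$. So assume $\epsilon\sqrt L\le1/2$. The outcome distributions $\mu$ and $\tilde\mu$ then satisfy $|\tilde\mu-\mu|\le\epsilon(\mu+\nu)$, where $\nu$ is a measure of mass at most $n\delta\le1/H$. Hence every function $g$ of the outcome with $|g|\le1$ satisfies

$$|\tilde\mu g-\mu g|=|(\tilde\mu-\mu)(g-\mu g)|\le\epsilon\big(\sqrt{\operatorname{Var}_\mu g}+2/H\big).\tag{12}$$

Run the controller in the environment. Let $\mathcal F_j$ be generated by its random seed and its first $j$ outcomes. Let $Y_j\in[-1,1]$ be the expected payoff if the process were continued in the model from that point. Then $\mathbb EY_0=\tilde J$ and $\mathbb EY_N=J$.

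For $j<N$, let $e_j=\mathbb E[Y_{j+1}|\mathcal F_j]-Y_j$ and $\sigma_j^2=\operatorname{Var}(Y_{j+1}|\mathcal F_j)$. By (12), $|e_j|\le\epsilon(\sigma_j+2/H)$. Put $X=\mathbb E\sum_{j<N}|e_j|$. This is finite, and $|\tilde J-J|\le X$.

Since $\sigma_j^2\le\mathbb E[Y_{j+1}^2|\mathcal F_j]-Y_j^2+2|e_j|$, telescoping gives $\mathbb E\sum_{j<N}\sigma_j^2\le1+2X$. The Cauchy–Schwarz inequality and $L\le H$ now yield

$$X\le\epsilon\big(\sqrt{L(1+2X)}+2\big)\le\epsilon\sqrt L\,(1+X)+2\epsilon .$$

Therefore $X\le6\epsilon\sqrt L$. Exchanging the environment and the model in this argument gives the bound with $\tilde L$. ∎

**Proof of Corollary 1.** In the first case, let the controller always choose the option $(\pi,d_{\pi,\bar\pi})$, and recall that the deviation is at most the KL divergence. In the second case, let it choose at $s$ the option that repeats $a=\pi(s)$ and terminates on $\{s':\pi(s')\ne a\}$. Both controllers execute $\pi$ and have at most $1+\mathbb E_\pi\sum_{t\ge1}\gamma^tc_t$ decisions. ∎

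**Proof of Corollary 2.** For the first part, apply Theorem 2 to the chosen controller and to any competitor. For the second, convexity gives $d_{\pi,\bar\pi}\le B/H$ for every $\pi$. Apply Corollary 1 to the stationary optimal policies of the model and of the environment. ∎

**Proof of Proposition 2.** Fix $(s,a)$ and work on the common support of $p$ and $\hat p$. Minimize $\frac12\sum_t\hat p(t)\xi(t)^2$ subject to

$$|\xi|\le2\eta,\qquad\sum_t\hat p(t)\xi(t)=0,\qquad\sum_t\hat p(t)(1+\xi(t))v(t)=P_av(s)\quad(v\in\mathcal V).$$

The point $\xi=p/\hat p-1$ is feasible. All constraints are linear, so Lagrange multipliers exist. Minimizing the Lagrangian over the box, one coordinate at a time, gives the clipped affine form. The resulting kernel is value equivalent, and its relative error is at most $(1+\eta)(1+2\eta)-1\le4\eta$. ∎

### A.2 Examples for the lower bounds

Both examples use the following fact. The subset of $[-1,1]^D$ defined by at most $k\le D/2$ homogeneous linear equations contains a point $a$ with

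$$\|a\|_1\ge D/2.\tag{13}$$

Indeed, any vertex of this polytope has at least $D-k$ coordinates equal to $\pm1$.

**Proof of Proposition 1.** Let $D$ be a power of two with $2k\le D<4k$. Put $X=\lceil\sqrt{2T/D}\rceil$ and $q=TD^2+1$.

*The environment.* There is a *hub* $(t,z,x)$ for each $0\le t\le T$, $z\in\mathbb Z_q^2$ and integer $|x|\le X$. Hubs with $t=T$ are absorbing. From any other hub $y$, both actions lead uniformly to one of $2D$ states $(y,i,\sigma)$, with $1\le i\le D$ and $\sigma=\pm1$. The agent then selects $j\in\{1,\dots,D\}$ by walking down a binary tree of depth $\log_2D$, and arrives at the hub

$$\big(t+1,\ z+(j,j^2),\ x+\sigma\,\mathbb 1\{i=j,\ |x|<X\}\big).$$

For each $z_0$ there is also a *root*. Its first action leads to $(0,z_0,0)$, and its second leads to an absorbing *safe* state.

Every trajectory is absorbed within $T'+1$ steps, where $T'=T(1+\log_2D)$. The deviation vanishes at absorbing states. As in Corollary 1, part 1 of the proposition therefore holds with $L_0=T'+2$.

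*The tasks.* Task $(z_0,j)$ gives reward $(1+x/X)/2$ at the hubs $(T,z_0+T(j,j^2),x)$. It gives zero at all other states except the safe one, whose reward we set later.

Starting from $(0,z_0,0)$, selections $j_1,\dots,j_T$ reach a rewarded hub only if $\sum_tj_t=Tj$ and $\sum_tj_t^2=Tj^2$. These are equalities of integers because $q>TD^2$, and they imply $\sum_t(j_t-j)^2=0$. Thus always selecting $j$ is optimal, both in the environment and in any model satisfying (1). The optimal normalized return from $(0,z_0,0)$ is

$$\gamma^{T'}(1+\mathbb Ex_T/X)/2,$$

where $\gamma^{T'}\ge1/4$ because $H\ge T'$. In the environment, $\mathbb Ex_T=0$.

*The models.* For each non-absorbing hub $y$, use (13) to choose $a(y)\in[-1,1]^D$ with $\|a(y)\|_1\ge D/2$ and

$$\sum_ia_i(y)\big(v(y,i,1)-v(y,i,-1)\big)=0\qquad\text{for all }v\in\mathcal V.$$

For a task with index $j$, let the model move from $y$ to $(y,i,\sigma)$ with probability

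$$\frac{1+\eta\,\sigma\operatorname{sgn}(a_j(y))\,a_i(y)}{2D},$$

and leave the other transitions unchanged. This model is value equivalent and has relative error $\eta$. When the agent selects $j$ and $|x|<X$, the expected increment of $x$ in the model is $\eta|a_j(y)|/D$. If $y_t$ denotes the hub in round $t$, it follows that

$$\lim_{\eta\to0}\frac{\tilde{\mathbb E}x_T}\eta=\frac1D\sum_{t<T}\mathbb E\big[|a_j(y_t)|\,\mathbb 1\{|x_t|<X\}\big],$$

where the expectation on the right is in the environment.

Average this over uniform $z_0$ and $j$. In the environment $z_t$ is then uniform, and $z_t$, $x_t$ and $j$ are independent. Moreover $\Pr(|x_t|=X)\le\mathbb Ex_t^2/X^2\le T/(DX^2)\le1/2$. The average is therefore at least $T/(4D)$.

Consequently, for some task and all sufficiently small $\eta$, the model overestimates the optimal return from $(0,z_0,0)$ by at least $\eta T/(64DX)\ge\eta\sqrt{T/k}/C$. Set the reward of the safe state midway between the true and the predicted return. Every optimal policy of the model then takes the first action at the root of $z_0$, and loses at least $\gamma/2$ times the overestimate. ∎

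**Proof of Remark 1.** Let $D=2k$. A state $s_0$ stays in place with probability $1-1/H$, and otherwise jumps uniformly to one of $2D$ absorbing states $(i,\sigma)$. Given $\mathcal V$, choose $a$ by (13) so that $\sum_ia_i(v(i,1)-v(i,-1))=0$ for all $v\in\mathcal V$. Let the model multiply the probability of $(i,\sigma)$ by $1+\sigma a_i/2$.

This model is value equivalent, and $\mathrm{KL}(\tilde p\|p)\le\chi^2(\tilde p\|p)\le1/(4H)$. Give reward $\sigma\operatorname{sgn}(a_i)$ at $(i,\sigma)$ and zero at $s_0$. The true normalized return from $s_0$ is zero, while the model predicts

$$\frac\gamma{1+\gamma}\cdot\frac{\|a\|_1}{2D}\ge\frac1{12}.\qquad∎$$
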